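# A Short Proof of Geometric Convergence for Bayesian RBF Networks with Non-Degenerate Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the geometric convergence theorem of Andrieu, de Freitas and Doucet for reversible jump sampling of radial basis function networks. We assume that the hyper-parameters are drawn from their full conditionals and that the posterior scale of the noise variance is bounded away from zero. The second condition holds for all data when the noise prior is proper. For inputs that are not collinear, two elementary bounds give Doeblin's condition. No drift function is needed, and the convergence is uniform in the initial state. A coupling gives convergence from almost every initial state for collinear inputs. Counterexamples show that neither assumption can simply be dropped.

## 1 Introduction

Green (1995) introduced reversible jump Markov chain Monte Carlo (MCMC) for posteriors of varying dimension [1], and Holmes and Mallick (1998) used it to choose the size of a radial basis function (RBF) network [2]. Andrieu, de Freitas and Doucet (1999) added a hierarchical prior and stated that their sampler converges geometrically [3]. They left the algorithm and the proof to a report, later published as a journal article [4].

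Our account of [4] is from memory. Its proof bounds the probability of deleting a neuron and bounds the hyper-parameter update from below at the empty network. This gives a minorisation on sets where the Poisson parameter $\Lambda$ is bounded. It then proves a drift inequality in $\Lambda$ and applies the theory of Meyn and Tweedie [5]. The idea of descending to the empty model goes back at least to Geyer and Møller (1994) [6], and is also used by Andrieu and Doucet (1999) [7]. Uniform ergodicity is reported in [8] for a version without hyper-parameters. More recently, Qin has given a general method that starts from a spectral gap within each model [9].

We keep the descent to the empty network and remove the need for a drift inequality, small sets or spectral gaps. Since $\Lambda$ is redrawn at every iteration, one extra iteration makes the minorisation global. For inputs that are not collinear, the whole proof is Section 4.1, and it gives a stronger conclusion than [3]. Section 4.2 covers collinear inputs, which [3] does not exclude.

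The theorem in [3] lists no hypotheses, but it needs some. We draw the hyper-parameters from their full conditionals and impose the non-degeneracy condition (ND) below. As we recall it, the proof in [4] relies on both; a positivity condition like (ND) also appears in [8, Section 3.2]. Condition (ND) typically fails for Jeffreys' noise prior combined with the largest permitted network, a choice that [3] allows and uses in its experiments. We do not prove the statement in that setting, and Section 5 shows that there it can be false.

## 2 Problem statement

We observe $N$ inputs in $\mathbb R^d$ and $c$ output vectors $y_1,\dots,y_c\in\mathbb R^N$. A network with $k$ centres $\mu=(\mu_1,\dots,\mu_k)$ models them as

$$y_i\sim\mathcal N(D\alpha_i,\sigma_i^2I_N),\qquad D=[D_0,\phi_{\mu_1},\dots,\phi_{\mu_k}].$$

Here $D_0$ is the $N\times(d+1)$ matrix with rows $(1,x_s')$, and the column $\phi_{\mu_j}$ has entries $\phi(\|x_s-\mu_j\|)$. Thus $D$ has $m=d+1+k$ columns. The function $\phi$ is any measurable real function, and $k\le k_{\max}$ for a fixed $k_{\max}\ge1$. The choice in [3] is $k_{\max}=N-d-1$. We call the inputs *collinear* if $D_0$ does not have full column rank.

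## 3 Bayesian model and aims

We use the prior of [3], writing $t_i$ for its $\delta_i^2$:

$$\alpha_i\sim\mathcal N(0,\sigma_i^2t_iI_m),\quad \sigma_i^2\sim\mathcal{IG}(v_0/2,\gamma_0/2),\quad t_i\sim\mathcal{IG}(a,\beta),\quad \Lambda\sim\mathcal Ga(\tfrac12+\varepsilon_1,\varepsilon_2).$$

Here $v_0,\gamma_0\ge0$ and the other constants are positive; [3] takes $a=2$. Given $\Lambda$, the order $k$ is Poisson, truncated at $k_{\max}$. The centres are independent and uniform on a box of positive volume.

### 3.1 Integration of the nuisance parameters

Put

$$\Sigma_i=I_N+t_iDD',\qquad Q_i=\gamma_0+y_i'\Sigma_i^{-1}y_i=\gamma_0+\min_{h}\Big(\|y_i-Dh\|^2+\frac{\|h\|^2}{t_i}\Big).\tag{1}$$

The minimum is attained at $h_i=M_iD'y_i$, where $M_i=(D'D+t_i^{-1}I_m)^{-1}$. After integrating out $\alpha$ and $\sigma^2$, the posterior $\pi$ of $z=(k,\mu,\Lambda,t)$ is proportional to the prior times

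$$L(k,\mu,t)=\prod_{i=1}^c|\Sigma_i|^{-1/2}\,Q_i^{-(N+v_0)/2}.$$

This is equation (6) of [3]. Our non-degeneracy condition is

$$q:=\inf_{i,k,\mu,t}Q_i>0.\tag{ND}$$

It always holds if $\gamma_0>0$. If $\gamma_0=0$, it says that the outputs stay a positive distance from the column spaces of the matrices $D$. Under (ND), $L$ is bounded and $\pi$ is proper.

### 3.2 The sampler

One iteration, with transition kernel $K$, has three steps.

1. **Network.** Update $(k,\mu)$ by a mixture of moves that preserves $\pi(k,\mu\mid\Lambda,t)$. Following [1], fix $0<c^*\le1/4$. Select a death with probability $c^*\min\{1,k/\Lambda\}$ and, if $k<k_{\max}$, a birth with probability $c^*\min\{1,\Lambda/(k+1)\}$. A death deletes a random centre and a birth inserts a uniform one. Either is accepted with probability $\min\{1,L^*/L\}$, where $L^*$ is the value of $L$ at the proposal (see [10] for this ratio). Only a birth can leave $k=0$. The other moves, such as split, merge and update [8], are arbitrary.

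2. **Nuisance parameters.** Independently for each $i$, draw $\sigma_i^2\sim\mathcal{IG}((N+v_0)/2,Q_i/2)$ and then $\alpha_i\sim\mathcal N(h_i,\sigma_i^2M_i)$.

3. **Hyper-parameters.** Independently draw $\Lambda\sim\pi(\Lambda\mid k)$ and
$$t_i^{\rm new}\sim\mathcal{IG}(a+m/2,B_i),\qquad B_i=\beta+\frac{\|\alpha_i\|^2}{2\sigma_i^2}.$$

Steps 2 and 3 use full conditionals, so $\pi K=\pi$. Averaging over step 2 gives

$$\mathbb EB_i=\beta+\frac{\operatorname{tr}M_i}{2}+\frac{(N+v_0)\|h_i\|^2}{2Q_i}.\tag{2}$$

## 4 Geometric convergence theorem

We write $\|P-P'\|_{TV}=\sup_E|P(E)-P'(E)|$.

**Theorem 1** *Assume (ND), and let $K$ be the kernel of Section 3.2. There are a constant $\rho\in[0,1)$ and a function $C_0$, finite almost everywhere, such that*

$$\|K^n(z,\cdot)-\pi\|_{TV}\le C_0(z)\,\rho^{\lfloor n/k_{\max}\rfloor}\qquad\text{for all }n\ge0.\tag{3}$$

*If the inputs are not collinear, (3) holds for every $z$ with a constant $C_0$.*

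**Corollary 1** *Under the same assumptions, the law of $(k,\mu,\alpha,\sigma^2,\Lambda,t)$ converges to the full posterior at the same rate $\rho$.*

**Proof.** These variables are generated from the preceding state by a fixed kernel that maps $\pi$ to the full posterior. A kernel cannot increase total variation distance. ∎

Put $\ell=k_{\max}+1$. Since $\lfloor n/\ell\rfloor\ge\frac12\lfloor n/k_{\max}\rfloor-1$, it suffices to prove (3) with the exponent $\lfloor n/\ell\rfloor$.

### 4.1 Inputs that are not collinear

**Lemma 1** *Assume (ND). There is $p>0$ such that, from any state with $\Lambda\le1$, step 1 takes $k$ to $\max\{k-1,0\}$ with probability at least $p$.*

**Proof.** Deleting a column of $D$ decreases $DD'$, so it cannot decrease $|\Sigma_i|^{-1/2}$. Also $q\le Q_i\le\gamma_0+\|y_i\|^2$ at every state. Every death is therefore accepted with probability at least

$$\kappa=\prod_i\Big(\frac{q}{\gamma_0+\|y_i\|^2}\Big)^{(N+v_0)/2}.$$

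If $k\ge1$, a death is selected with probability $c^*$. If $k=0$, the chain stays there with probability at least $1-c^*$. Take $p=c^*\kappa$. ∎

**Lemma 2** *Assume (ND) and that the inputs are not collinear. If $k=0$ after step 1, the density of each $t_i^{\rm new}$ is bounded below by a fixed positive function, whatever the old value of $t$.*

**Proof.** At $k=0$ we have $\|M_i\|\le\|(D_0'D_0)^{-1}\|$, so $M_i$ and $h_i$ are bounded. By (2) and (ND), $\mathbb EB_i\le\bar B$ for a constant $\bar B$. Put $a_0=a+(d+1)/2$. By $B_i\ge\beta$ and Jensen's inequality, the density of $t_i^{\rm new}$ at $u$ is

$$\frac{\mathbb E[B_i^{a_0}e^{-B_i/u}]}{\Gamma(a_0)\,u^{a_0+1}}\ \ge\ \frac{\beta^{a_0}e^{-\bar B/u}}{\Gamma(a_0)\,u^{a_0+1}}=(\beta/\bar B)^{a_0}\,\mathcal{IG}(u;a_0,\bar B).\qquad∎$$

**Proof of Theorem 1 for inputs that are not collinear.** Whatever else has happened, an iteration ends with $\Lambda\le1$ with probability at least $\lambda=\min_k\pi(\Lambda\le1\mid k)>0$. Start anywhere, and require that

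- iterations $1,\dots,k_{\max}$ end with $\Lambda\le1$;
- iterations $2,\dots,\ell$ take $k$ to $\max\{k-1,0\}$.

By Lemma 1 this has probability at least $(\lambda p)^{k_{\max}}$, and it forces $k=0$ after step 1 of iteration $\ell$. Lemma 2 then gives

$$K^\ell(z,\cdot)\ge\epsilon\nu\quad\text{for every }z,\qquad \epsilon=(\lambda p)^{k_{\max}}(\beta/\bar B)^{ca_0}.$$

Here $\nu$ is the law under which $k=0$, $\Lambda\sim\pi(\Lambda\mid0)$ and $t_i\sim\mathcal{IG}(a_0,\bar B)$, independently.

This is Doeblin's condition. The part $\epsilon\nu$ cancels when two laws are compared, so $K^\ell$ contracts their distance by the factor $1-\epsilon$. As $\pi K=\pi$,

$$\|K^n(z,\cdot)-\pi\|_{TV}\le(1-\epsilon)^{\lfloor n/\ell\rfloor}.\qquad∎$$

### 4.2 Collinear inputs

With collinear inputs, some coefficients are unconstrained by the data, and $t$ is no longer forgotten in one step. It can still shrink by any fixed factor, and this is enough.

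For $0<\eta\le1/2$, let $H$ be the kernel that sets $k=0$ and independently draws $\Lambda\sim\pi(\Lambda\mid0)$ and

$$t_i^{\rm new}\sim\mathcal U[s_i,2s_i],\qquad s_i=\max\{1,\eta t_i\}.$$

The law $H(z,\cdot)$ is the same for all $z$ in $A=\{\max_it_i\le1/\eta\}$. Below, $C$ denotes constants that depend on neither the state nor $\eta$.

**Lemma 3** *Assume (ND) and that the inputs are collinear. Then*

*(i) $K^\ell\ge\epsilon H$ for some $\epsilon=\epsilon(\eta)\in(0,1)$;*

*(ii) $\pi H\le C\pi$ and $\int_{A^c}\pi(dz)H(z,\cdot)\le C\eta^a\pi$.*

**Proof.** (i) We have $\|M_i\|\le t_i$, and (1) gives $\|h_i\|^2\le t_iQ_i$. Hence $\mathbb EB_i\le C(1+t_i)$ by (2). For a unit vector $e$ with $De=0$, we have $e'\alpha_i/\sigma_i\sim\mathcal N(0,t_i)$. Hence $B_i\ge\beta+t_i\xi^2/2$ with $\xi$ standard normal. So $B_i/(1+t_i)$ lies in a fixed compact subinterval of $(0,\infty)$ with probability at least $1/2$.

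Now $t_i^{\rm new}$ is $B_i$ divided by an independent $\mathcal Ga(a+m/2,1)$ variable. The ratios $t_i^{\rm new}/(1+t_i)$ therefore have densities bounded below on each compact subset of $(0,\infty)$, uniformly in $(k,\mu,t)$.

Follow the path of Section 4.1, requiring also that these ratios lie in $[1,2]$ in the first $k_{\max}$ iterations. This has probability bounded below, and it multiplies each $1+t_i$ by a factor in $[1,3^{k_{\max}}]$. At the initial state, $s_i/(1+t_i)\in[\eta/2,1]$. So the last iteration gives $t_i^{\rm new}$ a density at least $\epsilon'(\eta)/s_i$ on $[s_i,2s_i]$, with $\epsilon'(\eta)>0$.

(ii) Put $f(u)=|I_N+uD_0D_0'|^{-1/2}u^{-a-1}e^{-\beta/u}$. By the bounds in the proof of Lemma 1, the $t$-marginal of $\pi$ has density at most $C\prod_if(t_i)$. Its part on $\{k=0\}$ has density at least $C^{-1}\prod_if(t_i)$. It therefore suffices to apply $H$ to $f$ in one coordinate.

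The part of $f$ on $(0,1/\eta]$ is sent to a density at most $C\mathbb I_{[1,2]}\le Cf$. The remainder is sent to a density that vanishes for $u<1$ and, for $u\ge1$, is at most

$$\int_{u/(2\eta)}^{u/\eta}\frac{f(v)}{\eta v}\,dv\le\frac{\log2}{\eta}\,e^\beta(2\eta)^{a+1}f(u)\le C\eta^af(u).$$

Take products over the coordinates. On $A^c$, at least one coordinate is of the second kind. ∎

**Proof of Theorem 1 for collinear inputs.** By Lemma 3(i), there is a Markov kernel $R$ on pairs of states with

$$K^\ell\otimes K^\ell=\epsilon^2H\otimes H+(1-\epsilon^2)R.$$

Run two copies of the chain by this mixture, one from $z$ and one from $\pi$. When $H\otimes H$ is selected and both copies lie in $A$, give them the same draw and keep them together afterwards. From a given pair, the probability that this has not happened after $j$ blocks is $W^j1$, where

$$W=\epsilon^2J+(1-\epsilon^2)R,\qquad J=\mathbb I_{(A\times A)^c}\,(H\otimes H).$$

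Let $\bar\pi=\pi\otimes\pi$. By Lemma 3(ii), we can fix $\eta$ so that $\bar\pi J\le\bar\pi/16$. By invariance, $\bar\pi R\le\bar\pi/(1-\epsilon^2)$. Since $(Jg)^2\le J(g^2)$ and $(Rg)^2\le R(g^2)$, the operator norm on $L^2(\bar\pi)$ satisfies

$$\|W\|\le\epsilon^2/4+\sqrt{1-\epsilon^2}\le1-\epsilon^2/4=:\theta.$$

The coupling inequality gives $\int\pi(dz)\|K^{j\ell}(z,\cdot)-\pi\|_{TV}\le\theta^j$. Hence

$$\sum_{j\ge0}\theta^{-j/2}\|K^{j\ell}(z,\cdot)-\pi\|_{TV}$$

is integrable, and so finite almost everywhere. The distance to $\pi$ is non-increasing in $n$, and (3) follows. ∎

## 5 Demonstration: why assumptions are needed

This section is not used in the proof. Both examples rest on a principle familiar from [11, 12]: arbitrarily high rejection probabilities prevent geometric convergence.

### 5.1 An inexact update of $\Lambda$

As we recall it, the implementation in [4], unlike its proof, updates $\Lambda$ by an independence Metropolis–Hastings step with a Gamma proposal of rate $1+\varepsilon_2$. For such a step, (3) is false.

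Let $w_k(\Lambda)$ be the ratio of the target density to the proposal density. It is a constant times a power of $\Lambda$ times $e^\Lambda/\sum_{j\le k_{\max}}\Lambda^j/j!$, so it tends to infinity with $\Lambda$. The acceptance probability is at most $1/w_k(\Lambda)$. For large $\Lambda$, its value therefore survives $n$ iterations with probability at least $(1-1/\min_kw_k(\Lambda))^n$. Since $\pi$ gives no mass to that value, no $\rho<1$ can work.

### 5.2 Jeffreys' prior without (ND)

Take $v_0=\gamma_0=0$, $a=2$, $c=1$, $d=4$, $N=10$, $k_{\max}=N-d-1=5$ and $\phi(r)=e^{-r^2}$. At $k=1$, allow death, birth, replacement of $\mu$ by $w$ or $\mu+w$, and a split into $\mu\pm w$. In each move the random input $w$ has a fixed density. As with the usual ratios, suppose that the acceptance probability is at most $L^*/L$ times a finite factor depending only on $\Lambda$ and $w$.

**Proposition 1** *For this sampler there are inputs, and a set of outputs of positive Lebesgue measure, for which $\pi$ is proper but no $\rho<1$ and almost everywhere finite $C_0$ satisfy (3).*

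**Proof.** *The data.* The ten functions $1$, $x_j$, $\phi(\|x\|)$ and $x_j\phi(\|x\|)$, for $1\le j\le4$, are linearly independent on $\mathbb R^4$. So we can choose inputs for which the square matrix $F(\mu)=[D_0,\phi_\mu,\nabla_\mu\phi_\mu]$ is invertible at $\mu=0$. By analyticity it is invertible for almost every $\mu$.

Consider the vectors $y=D_0b+\alpha\phi_{\mu^*}$ with $\alpha\ne0$, $\mu^*$ interior to the box and $F(\mu^*)$ invertible. By the inverse function theorem, they form a non-empty open set. For every $(k,\mu,t)$, the integral of $L$ over the sphere $\|y\|=1$ equals the area of that sphere. By Tonelli's theorem and homogeneity in $y$, the posterior is proper for almost every $y$. Fix such a $y$ in the open set.

*The trap.* Let $Z(k,\mu)$ be the integral of $L$ against the prior density of $t$, which is proportional to $t^{-3}e^{-\beta/t}$. At $(1,\mu^*)$ and for $t\ge1$, we have $Q\le C/t$ and $|\Sigma|\le Ct^6$. Thus $L\ge t^2/C$ and $Z(1,\mu^*)=\infty$. By Fatou's lemma, $Z(1,\mu)\to\infty$ as $\mu\to\mu^*$.

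In contrast, $Z$ is bounded near any network of either of two kinds:

- $[D,y]$ has full column rank, in which case $L\le C$ locally;
- $k=2$ and $D$ has full column rank, in which case $L\le C(1+t)^{3/2}$ locally.

Almost every proposal from $\mu^*$ is of one of these kinds. For a death, $[D_0,y]$ has full column rank. For the other moves, consider

$$[D_0,\phi_{\mu^*},\phi_{\mu^*+w}]\qquad\text{and}\qquad[D_0,\phi_{\mu^*-w},\phi_{\mu^*+w}].$$

Invertibility of $F(\mu^*)$ shows that both have full column rank for small $w\ne0$. By analyticity, this holds for almost every $w$. The first matrix covers births and replacements, and the second covers splits.

Let $\pi_\mu$ be the posterior of $(\Lambda,t)$ given $(1,\mu)$, which is defined for almost every $\mu$. Let $r(\Lambda,t)$ be the probability that step 1 leaves $(1,\mu)$ unchanged. Averaging $L^*/L$ under $\pi_\mu$ gives $Z^*/Z(1,\mu)$, where $Z^*$ is the value of $Z$ at the proposal. Dominated convergence in $(\Lambda,w)$ now gives

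$$\pi_\mu(r)\to1\quad\text{as }\mu\to\mu^*.\tag{4}$$

*The contradiction.* Suppose that (3) holds with $0<\rho<1$. Put $g=r\,\mathbb I\{C_0\le\bar C\}$. At fixed $(1,\mu)$, steps 2 and 3 form a two-block Gibbs kernel $S$. With $\langle\cdot,\cdot\rangle$ the inner product of $L^2(\pi_\mu)$, it is self-adjoint and satisfies $\langle h,Sh\rangle=\mathbb E[\mathbb E(h\mid\alpha,\sigma^2)^2]\ge\pi_\mu(h)^2$ for all $h$. Jensen's inequality for the spectral measure of the positive operator $T=\sqrt g\,S\sqrt g$ gives

$$\langle1,(gS)^n1\rangle=\langle\sqrt g,T^{n-1}\sqrt g\rangle\ge\pi_\mu(g)^n.$$

The left side is at most the probability that a chain started from $\pi_\mu$ has $C_0\le\bar C$ initially and stays at $(1,\mu)$ for $n$ iterations. Since $\pi$ gives no mass to $(1,\mu)$, this probability is at most $\bar C\rho^{\lfloor n/5\rfloor}$. Let $n\to\infty$ and then $\bar C\to\infty$. We obtain $\pi_\mu(r)\le\rho^{1/5}$ for almost every $\mu$, contradicting (4). ∎

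## 6 Conclusions

With exact hyper-parameter updates and condition (ND), the theorem of [3] follows from elementary bounds and coupling. For inputs that are not collinear, it reduces to two facts: a neuron can always be deleted with probability bounded below, and the empty network forgets its hyper-parameters with probability bounded below. The resulting rate is uniform in the initial state, although far too conservative to set a run length. Replacing Jeffreys' prior by one with $\gamma_0>0$ secures (ND) for every data set.
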